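# Five Halves: The Best Approximation Order of a Differentiable Transfer Function over Cosine and Learned Linear Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural point processes keep their intensity non-negative by passing a sum of basis functions through a transfer function. Soen et al. proved that a wide class of transfer functions preserves universal approximation. We determine how far their theorem can be improved from density to rates. We measure the worst-case uniform error over smooth non-negative intensities, with $J$ basis functions and a transfer function that stays fixed as $J$ grows. For cosine sums with free frequencies, and for linear combinations of an arbitrary learned basis, no differentiable transfer function attains error $O(J^{-s})$ with $s>5/2$, and an explicit one attains every $s<5/2$. If the derivative must be $\gamma$-Hölder, the best exponent is exactly $\max\{2,\frac12+\frac2{1+\gamma}\}$. For exponential and power law sums the best exponent of a differentiable transfer function is $2$, and we classify all transfer functions with a larger one. Sigmoid sums with free shapes escape these barriers.

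## 1 Introduction

A temporal point process is usually modelled through its intensity, which must be non-negative. The UNIPoint model (Soen et al. 2021) writes the intensity between two events as $f(P(\tau))$. Here $P$ is a sum of $J$ basis functions whose parameters come from a recurrent network, and $f$ is a transfer function. Its authors show that this composition preserves uniform density. They also note that the rectifier $\max(0,y)$ can cause difficulties because it is not differentiable. Three questions follow. Does composition preserve rates of approximation? What is the best rate that a differentiable transfer function allows? Can a better basis recover what is lost?

The rate theorems we know of avoid these questions. Barron and Sheu (1991) use the exponential link and assume that the logarithm of the target is smooth. Chen, Fang and Yu (2024) bound the risk of recurrent point process models for intensities bounded away from zero. Yara and Terada (2026) allow vanishing intensities, and use deep networks with a rectifier at the output.

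Known obstructions are of a different kind. Marteau-Ferey, Bach and Rudi (2020) show that exponential models miss certain non-negative functions. Positive *linear* operators saturate at order two (Korovkin 1960), but the approximant here may depend on the target in any way. A linear output layer imposes a rank constraint (Yang et al. 2018), and Ganea et al. (2019) relax it by learning a monotone nonlinearity. A bound for every transfer function must therefore handle nonlinearities designed for the targets, with no control of their higher derivatives.

In this work we prove such bounds and match them with constructions. The contributions, all for worst-case uniform error, are:

- A barrier at order $5/2$ for every differentiable transfer function, with cosine sums or any learned linear basis, and a transfer function that reaches it.
- The exact trade-off between this order and the Hölder exponent of $f'$, with a transition at exponent $1/3$.
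- For exponential and power law sums, a formula for the order of every transfer function whose order exceeds two.
- A proof that sigmoid sums with softplus have no finite barrier.

### Notation

We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on the scale, the number of terms, or the target within a bounded class. $C^s$ is the Hölder class. Let $\Delta_\eta g(v)=g(v+\eta)-g(v)$, $\widehat\Psi(\xi)=\int\Psi(y)e^{i\xi y}dy$, and $\sigma(x)=1/(1+e^{-x})$.

## 2 Preliminary: Transfer Functions and Their Order

Fix $T>0$. Given the history, the intensity until the next event is a function $u(\tau)$ of the elapsed time $\tau\in[0,T]$. We call it a segment.

**Definition 1.** A *transfer function* is a locally Lipschitz map $f:\mathbb R\to[0,\infty)$ that takes every positive value and is strictly increasing on $\{f>0\}$.

With "Lipschitz" in place of "locally Lipschitz", this is the class of Soen et al. Our lower bounds hold for the wider class, and our examples belong to the narrower one.

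Such an $f$ is non-decreasing and has a continuous increasing inverse $g$ on $(0,\infty)$. Hence
$$|f(y)-v|\le\varepsilon<v\quad\Longrightarrow\quad g(v-\varepsilon)\le y\le g(v+\varepsilon).\tag{1}$$
We say that $f$ has a *corner* if, for some $y_0$ and $c>0$, $f(y_0)=0$ and $f(y_0+t)\ge ct$ for small $t>0$. Since $y_0$ is a minimum, $f$ is then not differentiable there.

We consider four UNIPoint bases, with no bound on the size of the parameters:
$$\mathrm{EXP}:\ ce^{\beta\tau},\qquad \mathrm{PL}:\ c(1+\tau)^{-\beta}\ (\beta\ge0),\qquad \mathrm{COS}:\ c\cos(\beta\tau+b),\qquad \mathrm{SIG}:\ c\,\sigma(\beta\tau+b).$$
A fifth model, LIN, uses any $J$ continuous functions and lets only their coefficients vary with the segment. It describes a learned basis with a linear output layer.

**Definition 2.** Let $\mathcal U(m,B)$ consist of the $C^m$ functions $u:\mathbb R\to[0,\infty)$ with $|u^{(j)}|\le B$ for $0\le j\le m$. For a model $\mathsf M$, put
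$$E_J^{\mathsf M}(m,B)=\sup_{u\in\mathcal U(m,B)}\ \inf_P\ \sup_{\tau\in[0,T]}|f(P(\tau))-u(\tau)|,$$
where $P$ ranges over sums of $J$ basis functions. For LIN, an outermost infimum chooses the basis. The *order* $\operatorname{ord}_{\mathsf M}(f)$ is the supremum of those $s$ for which some $m$ gives $E_J^{\mathsf M}(m,B)=O(J^{-s})$ for every $B$.

Since $m$ is free, a finite order is a limit that no amount of smoothness removes.

We use Jackson's theorem (DeVore and Lorentz 1993): a function of bounded $C^s$ norm on an interval, or on the circle, is within $O(n^{-s})$ of an algebraic, or trigonometric, polynomial of degree $n$. It applies to the first three bases through the smooth changes of variable
$$\theta=e^\tau,\qquad \theta=(1+\tau)^{-1},\qquad \theta=\cos\frac{\pi(\tau+1)}{T+2}.\tag{2}$$
A polynomial of degree $n$ in $\theta$ is a sum of $n+1$ functions of type EXP, PL or COS respectively. These polynomials also form a linear space, so they serve for LIN.

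## 3 Limits on the Approximation of Intensities

We first treat a single segment, which settles the exponential and power law bases and gives all the constructions. We then vary the history, which leads to a rank problem and to the barrier at $5/2$.

### 3.1 Approximation of One Segment

Real exponential sums obey a derivative bound that does not involve their exponents.

**Theorem 1** (Borwein and Erdélyi 1996). *If $P(x)=c_0+\sum_{j=1}^nc_je^{\beta_jx}$ with real $c_j,\beta_j$, and $a<x<b$, then*
$$|P'(x)|\le\frac{2n-1}{\min(x-a,\,b-x)}\max_{[a,b]}|P|.$$

Let $\operatorname{reg}(f)$ be the supremum of those $s>0$ for which $x\mapsto g(x^2)$ extends across $0$ to a locally $C^s$ function on $\mathbb R$. Set it to $0$ if there is no such $s$.

**Theorem 2.** *For every transfer function $f$, we have $\operatorname{ord}_{\mathsf M}(f)\ge\operatorname{reg}(f)$ for EXP, PL, COS and LIN. For EXP and PL,*
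$$\max\{2,\operatorname{ord}_{\mathsf M}(f)\}=\max\{2,\operatorname{reg}(f)\},$$
*and if this number exceeds $2$ then $f$ has a corner.*

*Proof.* Let $0<s<\operatorname{reg}(f)$ and $\delta>0$, and take $m\ge s/\delta$. Jackson's theorem for the even function $g(x^2)$ gives a polynomial $q$ of degree $n$ within $O(n^{-s})$ of $g$ on $[0,B+1]$. It also gives a polynomial $p$ in $\theta$, of degree $\lceil n^\delta\rceil$, with $u\le p\le u+O(n^{-s})$. Then $f\circ q\circ p=u+O(n^{-s})$, and $q\circ p$ has degree $O(n^{1+\delta})$. This proves the first claim.

Now let $2<s<\operatorname{ord}_{\mathsf M}(f)$ with $s$ not an integer, for EXP or PL. Fix $X>0$. Let $x\in[-2X,2X]$ be an affine function of $\tau$ for EXP, and of $\log(1+\tau)$ for PL. Basis sums are real exponential sums in $x$, and $x^2$ is the restriction of a smooth non-negative target.

Replacing an approximant by its even part does not increase the error, because $f$ is monotone. So there are even sums $P_k(x)=Q_k(x^2)$, with at most $2^{k+1}$ terms, such that
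$$|f(P_k(x))-x^2|<\varepsilon_k:=C2^{-ks}.$$
Put $x_k=X(1+2^{-k})$, $L_k=\max_{[0,x_k^2]}|Q_k'|$ and $D_k=P_{k+1}-P_k$. We show that $L_k$ is bounded.

If $2\varepsilon_k\le x^2\le x_k^2-2\varepsilon_k$, then
$$f(Q_k(x^2-2\varepsilon_k))<f(P_{k+1}(x))<f(Q_k(x^2+2\varepsilon_k)).$$
Monotonicity gives $|D_k(x)|\le2\varepsilon_kL_k$.

Let $M_k$ be the maximum of $|D_k|$ on $|x|\le(x_k+x_{k+1})/2$. For large $k$ the last estimate covers this interval except for $|x|<\sqrt{2\varepsilon_k}$. There Theorem 1 gives $|D_k'|\lesssim2^kM_k$. Thus
$$M_k\le2\varepsilon_kL_k+O(2^k\sqrt{\varepsilon_k})M_k.$$
As $s>2$, we get $M_k\le4\varepsilon_kL_k$ for large $k$.

Theorem 1 also gives $|D_k'|\lesssim4^kM_k$ on $|x|\le x_{k+1}$. Applied twice, it gives $|D_k''|\lesssim4^kM_k$ on $|x|\le X/2$. Since $D_k'(0)=0$, it follows that $|D_k'(x)|/x\lesssim4^kM_k$ for $0<x\le x_{k+1}$. Therefore
$$L_{k+1}\le\bigl(1+O(4^k\varepsilon_k)\bigr)L_k.$$
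The product of these factors converges, so $L_k$ is bounded.

Repeated use of Theorem 1 now gives $|D_k^{(j)}|\lesssim2^{k(j-s)}$ on $|x|\le X/2$, for $j\le\lceil s\rceil$. Hence $P_k$ converges there to an even function $P\in C^s$. To bound the Hölder quotient at $x,x'$, split the series where $2^{-k}\approx|x-x'|$.

We have $f(P(x))=x^2$, so $P(x)=g(x^2)$ for $x\ne0$. Since $X$ was arbitrary, $\operatorname{reg}(f)\ge s$. Finally $P(x)-P(0)=O(x^2)$, so $f$ has a corner at $P(0)$. ∎

The rectifier has $g(x^2)=x^2$ and hence infinite order. A differentiable transfer function has order at most two with EXP or PL. With cosines it can do better. For $0\le\gamma\le1$, let $f_\gamma$ vanish on $(-\infty,0]$ and have inverse
$$g_\gamma(v)=v+v^{1/(1+\gamma)}\quad(\gamma>0),\qquad g_0(v)=v+v\log(1+1/v).$$
Each $g_\gamma$ is concave, with $g_\gamma'\ge1$ and $g_\gamma'(0+)=\infty$. So $f_\gamma$ is $1$-Lipschitz and continuously differentiable. For $\gamma>0$ put $\alpha=1/(1+\gamma)$ and $t=f_\gamma(y)^\alpha$. Then $t$ is a Lipschitz function of $y$ and $f_\gamma'(y)=t^\gamma/(\alpha+t^\gamma)$, so $f_\gamma'$ is $\gamma$-Hölder.

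The next proof gains half an order by sampling the frequencies of a convolution kernel. This device comes from the theory of trigonometric widths (see Makovoz 1984). The same gain appears in Kashin (1977) and in DeVore and Temlyakov (1995).

**Theorem 3.** *For $0\le\gamma\le1$, the order of $f_\gamma$ is at least $2$ for EXP, PL, COS and LIN. For COS and LIN it is also at least $\frac12+\frac2{1+\gamma}$, using frequencies that do not depend on the target.*

*Proof.* Let $\alpha=1/(1+\gamma)$, or any $\alpha\in(0,1)$ if $\gamma=0$. On bounded subsets of $(0,\infty)$, $g=g_\gamma$ satisfies $|g^{(j)}(v)|\lesssim v^{\alpha-j}$ for each $j\ge0$. Fix $\delta\in(0,1)$ and $m\ge4/\delta$. After a smooth cutoff and a rescaling, we may take $u$ to be $2\pi$-periodic.

For large $n$, add $2n^{-3}$ to a de la Vallée Poussin mean of $u$ of degree of order $n^\delta$. The result is a trigonometric polynomial $p$ with bounded $C^m$ norm, $p\ge n^{-3}$ and $|p-u|\lesssim n^{-3}$. Put $\eta=n^{-2}$ and write
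$$g(p)=g(p+\eta)+H.$$

*The smooth part.* Let $V=p+\eta$. Non-negativity gives $|p'|^2\le2\|p''\|_\infty\,p$ (Glaeser 1963). Hence $|p^{(j)}|\lesssim V^{1-j/2}$ for $1\le j\le m$. By the chain rule,
$$|(g\circ V)^{(m)}|\lesssim V^{\alpha-m/2}\lesssim n^m.$$
By Jackson's theorem, $g(V)$ is within $O(n^{-4})$ of a trigonometric polynomial of degree $\lceil n^{1+\delta}\rceil$. The same holds for polynomials in any variable of (2). Applying $f_\gamma$ gives error $O(n^{-2})$, which proves the first claim as $\delta\to0$.

*The remainder.* By concavity, $\Delta_\eta g$ is monotone with values in $[0,g(\eta)]$. Since $p$ has $O(n^\delta)$ monotone pieces and $p\ge n^{-3}$,
$$\|H'\|_1\lesssim n^{\delta-2\alpha},\qquad\|H'\|_\infty\lesssim n^3.$$
Truncating the Fourier series of $H$ at $L=n^{12}$ costs $O(\|H'\|_2L^{-1/2})=O(n^{-3})$ uniformly. Up to an additive constant, the truncation is
$$\frac1\pi\int_0^{2\pi}H'(t)\,S(\tau-t)\,dt,\qquad S(t)=\sum_{k=1}^L\frac{\sin kt}{k}.$$

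Let $\Lambda=\sum_{k\le L}1/k$. Draw $k_1,\dots,k_n$ independently, with probabilities $1/(k\Lambda)$, and set $\widetilde S(t)=\frac\Lambda n\sum_i\sin k_it$. Both $S$ and $\widetilde S$ are $\Lambda L$-Lipschitz. Hoeffding's inequality on a grid of $nL$ points shows that some draw satisfies
$$\|S-\widetilde S\|_\infty\lesssim n^{-1/2}(\log n)^{3/2}.$$
Fix this draw, which does not depend on $u$, and replace $S$ by $\widetilde S$.

We have approximated $g(p)$ within $O(n^{\delta-2\alpha-1/2}(\log n)^{3/2})$, using $O(n^{1+\delta})$ fixed frequencies. Apply the Lipschitz map $f_\gamma$ and let $\delta\to0$. If $\gamma=0$, also let $\alpha\to1$. ∎

### 3.2 Approximation Across Event Histories

Let $R\ge1$ and $0<\mu\le R$. Consider the Poisson process with intensity
$$\lambda^\star(t)=(4R/T)^2(t-T/2)^2+\mu.\tag{3}$$
For $x,z\in[0,R]$, suppose that the only event so far occurred at $t_1=\frac{3T}8-\frac{Tz}{4R}$, and that time $\tau=\frac T8+\frac{Tx}{4R}$ has elapsed. The intensity is then $(x-z)^2+\mu$.

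Say that a kernel has rank at most $J$ if $A(x,z)=\sum_{j\le J}a_j(x)b_j(z)$ with bounded measurable factors. Define
$$e_J(R)=\sup_{0<\mu\le R}\ \inf_{\operatorname{rank}A\le J}\ \sup_{x,z\in[0,R]}\bigl|f(A(x,z))-(x-z)^2-\mu\bigr|.$$

A LIN model of these segments gives a kernel of rank at most $J$. Rounding $z$ to a fine grid ensures measurability at arbitrarily small cost. An EXP or COS approximant $P$ of the first segment gives the kernel $P\bigl(\frac T2+\frac{T(x-z)}{4R}\bigr)$, of rank at most $2J$. After a cutoff, all these segments lie in $\mathcal U(m,B)$ for some $B=B(m,R,T)$. Thus
$$e_J(R)\le E_J^{\rm LIN}(m,B),\qquad e_{2J}(R)\le E_J^{\rm COS}(m,B).\tag{4}$$

The difficulty in bounding $e_J$ is that $g$ may have fine structure which makes $g(y^2+\mu)$ sparse in frequency. The following lemma rules this out for at least one value of $\mu$. Its proof is an almost-orthogonality argument of the kind used for Schrödinger maximal estimates (Carleson 1980).

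We need van der Corput's estimate (Stein 1993, Chapter VIII): if $\vartheta$ is smooth and real and $|\vartheta''|\ge\lambda$ on an interval, then $|\int e^{i\vartheta}a|\lesssim\lambda^{-1/2}(\|a\|_\infty+\|a'\|_1)$ over that interval.

**Lemma 1.** *Let $0<\eta\le w$, let $h\in L^2(\mathbb R)$ be supported in $[2w,3w]$, and put $\psi=h(\cdot-\eta)-h$. There is $\nu\in[0,w]$ such that*
$$\sup_{\xi\in\mathbb R}\Bigl|\int\psi(v)e^{i\xi\sqrt{v-\nu}}\,dv\Bigr|\le C(\eta w)^{1/4}\|h\|_2,$$
*where $C$ is an absolute constant.*

*Proof.* By scaling, take $w=1$. Let $n=\lceil\eta^{-1/2}\rceil$ and $\nu_j=j/n$ for $1\le j\le n$. Choose any real $\xi_j$, and put $b_j(v)=e^{i\xi_j\sqrt{v-\nu_j}}$ on $[2,4]$.

In the variable $y=\sqrt{v-\nu_j}$, the phase of $b_j\overline{b_k}$ is $\xi_jy-\xi_k\sqrt{y^2+\nu_j-\nu_k}$. Its second derivative has modulus at least $|\xi_k||\nu_j-\nu_k|/8$. By van der Corput's estimate and symmetry, for $j\ne k$,
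$$|\langle b_j,b_k\rangle|\lesssim(\lambda|\nu_j-\nu_k|)^{-1/2},\qquad|\langle b_j',b_k'\rangle|\lesssim\lambda^{3/2}|\nu_j-\nu_k|^{-1/2},$$
where $\lambda=\max(|\xi_j|,|\xi_k|)$. Also $\sum_{k\ne j}|\nu_j-\nu_k|^{-1/2}\lesssim n$. We bound the norm of a Gram matrix by its largest absolute row sum.

For the indices with $|\xi_j|\ge1/\eta$, the Gram matrix of the $b_j$ has norm $\lesssim1+\eta^{1/2}n\lesssim1$. These indices contribute $O(\|h\|_2^2)$ to $\sum_j|\int\psi b_j|^2$.

For the other indices, the Gram matrix of the $b_j'$ has norm $\lesssim\eta^{-2}+\eta^{-3/2}n\lesssim\eta^{-2}$. Now $\psi=\Phi'$ for $\Phi(v)=-\int_{v-\eta}^vh$, which is supported in $[2,4]$ and has $\|\Phi\|_2\le\eta\|h\|_2$. After integration by parts, these indices also contribute $O(\|h\|_2^2)$.

The $\xi_j$ were arbitrary, so the squares of the $n$ suprema sum to $O(\|h\|_2^2)$. Take the smallest. ∎

**Theorem 4.** *Let $f$ be a transfer function and $2<s<4$. Suppose that $e_J(R)=O(J^{-s})$ for every $R\ge1$. Then $y_0=g(0+)$ is finite and $f(y_0)=0$. For every $\alpha\ne1$ with $0<\alpha<\frac s2-\frac14$, there is $c>0$ such that*
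$$f(y_0+t)\ge c\,t^{\max(1,1/\alpha)}\qquad\text{for small }t>0.$$
*In particular, $f$ has a corner if $s>5/2$.*

*Proof.* Write $A_\mu$ for a kernel of rank at most $J$ with error at most $\varepsilon=C_RJ^{-s}$. For $0<\eta\le1\le B$, define
$$K_r(\eta;B)=\sup_{\eta\le\mu\le B}\Bigl(\int_0^B|\Delta_\eta^rg(y^2+\mu)|^2\,dy\Bigr)^{1/2}.$$
Let $\kappa_r$ be the supremum of those $\kappa$ for which $K_r(\eta;B)=O(\eta^\kappa)$ for every $B$. We first show that these exponents are positive, and then improve them.

**Step 1: $\kappa_2\ge\kappa_1\ge1/8$.** Put $a_j=g(2)-g(2^{-j})$ and $\lambda=2^{1/8}$. Fix an integer $q$ with $\lambda^q(\lambda-1)\ge2$. For large $j$ let $\eta=2^{-j}$, and take $J=O(\eta^{-1/s})$ with $\varepsilon\le\eta/8$.

Sample $A_{2\eta}-A_{\eta/4}$ on the grid of spacing $\ell=\sqrt{2^q\eta}$ in $[0,1]^2$. The matrix has more than $1/\ell$ rows and rank at most $2J$. Since $s>2$, it is singular for large $j$.

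By (1), its diagonal entries are at least $g(\eta)-g(\eta/2)=a_{j+1}-a_j$. An entry at distance $k\ge1$ from the diagonal lies between $0$ and $g(k^2\ell^2+3\eta)-g(k^2\ell^2)$. The intervals $(k^2\ell^2,k^2\ell^2+3\eta)$ are disjoint and lie in $[\ell^2,2]$. So each row has off-diagonal sum at most $2a_{j-q}$.

A singular matrix is not strictly diagonally dominant. Hence $a_{j+1}\le a_j+2a_{j-q}$, and induction gives $a_j\lesssim\lambda^j$.

Thus $V:=g(B^2+B+1)-g(\eta)\lesssim\eta^{-1/8}$. For each $v$, the set $\{y\ge0:y^2+\mu<v\le y^2+\mu+\eta\}$ has length at most $\sqrt\eta$. Integrating against $dg(v)$ gives $\int_0^B\Delta_\eta g(y^2+\mu)\,dy\le V\sqrt\eta$. The integrand is at most $V$, so $K_1\le V\eta^{1/4}\lesssim\eta^{1/8}$. Finally, $K_2(\eta;B)\le2K_1(\eta;B+1)$.

**Step 2: a rank test.** Fix $\delta>0$ such that $\rho=s(\frac12-2\delta)>1$. Given $B$, take $R=10B^2$ and $J=\lceil\eta^{-1/2+2\delta}\rceil$. Then $\varepsilon$ has order $\eta^\rho$, so $3\varepsilon\le\eta$ for small $\eta$. Put
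$$Y=\eta^\delta K_2(\eta;R)+K_1(2\varepsilon;R).$$
Let $\eta\le\mu\le3B^2$ and $F_\mu(y)=\Delta_\eta^2g(y^2+\mu)$. We claim that every real $\Psi\in L^2$ supported in $[0,2B]$ satisfies
$$\Bigl|\int F_\mu\Psi\Bigr|\lesssim Y\bigl(\|\Psi\|_2+\eta^{-1/4}\|\widehat\Psi\|_\infty\bigr).\tag{5}$$

Work on the rectangle $x\in[0,2B+1]$, $z\in[0,1]$. There the kernels $F_\mu(x-z)$ and $\Psi(x-z)$ have inner product $\int F_\mu\Psi$. The second has Hilbert–Schmidt norm $\|\Psi\|_2$ and operator norm at most $\|\widehat\Psi\|_\infty$.

The kernel $D=A_{\mu+2\eta}-2A_{\mu+\eta}+A_\mu$ has rank at most $3J$. By (1),
$$|A_\mu(x,z)-g((x-z)^2+\mu)|\le\Delta_{2\varepsilon}g((x-z)^2+\mu-\varepsilon),$$
and likewise at $\mu+\eta$ and $\mu+2\eta$. Since $\mu-\varepsilon\ge2\varepsilon$,
$$\|D-F_\mu(x-z)\|_{\rm HS}\lesssim K_1(2\varepsilon;R),\qquad\|D\|_{\rm HS}\lesssim K_2(\eta;R)+K_1(2\varepsilon;R).$$
The trace norm of $D$ is at most $\sqrt{3J}\,\|D\|_{\rm HS}\lesssim\eta^{-1/4}Y$. Pair $D$ with $\Psi(x-z)$ using the trace and operator norms, and bound the remaining term by Cauchy–Schwarz. This proves (5).

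**Step 3: $\kappa_3\ge\min(\kappa_2+\delta,\rho\kappa_1)$.** Fix $\mu\in[\eta,B]$. We split the integral defining $K_3$ according to the size of $y$.

First let $\Psi$ be $F_\mu$ restricted to $[0,\sqrt{2\eta}]$. Then $\|\widehat\Psi\|_\infty\le\|\Psi\|_1\lesssim\eta^{1/4}\|\Psi\|_2$, so (5) gives $\|\Psi\|_2\lesssim Y$. The same holds at $\mu+\eta$. Subtracting,
$$\int_0^{\sqrt{2\eta}}|\Delta_\eta^3g(y^2+\mu)|^2\,dy\lesssim Y^2.$$

Next let $\eta\le w\le B^2$. Let $h$ be $\Delta_\eta^3g$ restricted to $[\mu+2w,\mu+3w]$, and put $\psi=h(\cdot-\eta)-h$. Lemma 1, translated by $\mu$, supplies $\nu\in[\mu,\mu+w]$. Set $\Psi(y)=2y\,\psi(y^2+\nu)$ for $y\ge0$, and zero otherwise. It is supported in $[0,2B]$. The substitution $v=y^2+\nu$ gives
$$\int F_\nu\Psi=\int\psi\,\Delta_\eta^2g=\|h\|_2^2,\qquad\|\Psi\|_2\lesssim w^{1/4}\|h\|_2,\qquad\|\widehat\Psi\|_\infty\lesssim(\eta w)^{1/4}\|h\|_2.$$
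By (5) at $\nu$, we have $\|h\|_2\lesssim w^{1/4}Y$. Therefore
$$\int_{\sqrt{2w}}^{\sqrt{3w}}|\Delta_\eta^3g(y^2+\mu)|^2\,dy\lesssim w^{-1/2}\|h\|_2^2\lesssim Y^2.$$
Taking $w=(3/2)^k\eta$ covers the rest of $[0,B]$ with $O(\log(1/\eta))$ intervals. Hence $K_3(\eta;B)\lesssim Y\sqrt{\log(1/\eta)}$, as required.

**Step 4: $\kappa_2\ge s/2$.** We use Marchaud's argument (see DeVore and Lorentz 1993), with a shift that keeps us away from zero. Let $S$ be translation by $\eta$, and let $r\in\{1,2\}$. The polynomial $1-t(\frac{1+t}2)^r$ vanishes at $t=1$. So, for a polynomial $q_r$ of degree $r$,
$$\Delta_\eta^r=2^{-r}S\Delta_{2\eta}^r+q_r(S)\Delta_\eta^{r+1}.$$
It follows that $K_r(\eta;B)\le2^{-r}K_r(2\eta;B+\eta)+CK_{r+1}(\eta;B+2\eta)$. Iterating until the scale exceeds $1/2$,
$$K_r(\eta;B)\lesssim\eta^r+\sum_{j\ge0:\ 2^j\eta\le1/2}2^{-jr}K_{r+1}(2^j\eta;B+2).$$
Thus $\kappa_r\ge\min(r,\kappa_{r+1})$.

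With Step 3 this gives $\kappa_2\ge\min(2,\kappa_2+\delta,\rho\kappa_1)$, and so $\kappa_2\ge\min(2,\rho\kappa_1)$. Then $\kappa_1\ge\min(1,\rho\kappa_1)$. Since $\kappa_1>0$ and $\rho>1$, this forces $\kappa_1\ge1$. Hence $\kappa_2\ge\rho$, and we let $\delta\to0$.

**Step 5: behaviour at zero.** Let $c_i(\eta)$ be the mean of $g$ on $[i\eta,(i+1)\eta]$. For $i=1,2,3$, Cauchy–Schwarz and Step 4 give
$$|c_i-2c_{i+1}+c_{i+2}|\lesssim\eta^{-1/4}K_2(\eta;3)\lesssim\eta^\alpha.$$
Put $d=c_2-c_1$. Since $c_1(2\eta)=\frac12(c_2+c_3)(\eta)$ and $c_2(2\eta)=\frac12(c_4+c_5)(\eta)$,
$$d(2\eta)=2d(\eta)+O(\eta^\alpha),\qquad c_1(2\eta)-c_1(\eta)=\tfrac32d(\eta)+O(\eta^\alpha).$$
For dyadic $\eta$, the first relation gives $d(\eta)\lesssim\eta^{\min(\alpha,1)}$, as $\alpha\ne1$. Summing the second shows that $y_0=g(0+)$ is finite and that
$$g(\eta)-y_0\le c_1(\eta)-y_0\lesssim\eta^{\min(\alpha,1)}.$$
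Monotonicity extends the bound on $g$ to all small $\eta$. Continuity gives $f(y_0)=0$, and setting $\eta=f(y_0+t)$ completes the proof. ∎

The lower bounds now meet the constructions.

**Corollary 1.** *Table 1 gives the largest order among transfer functions of the stated regularity. Each entry is attained by a $1$-Lipschitz transfer function.*

| Requirement on $f$ | EXP, PL | COS, LIN |
|---|:-:|:-:|
| None | $\infty$ | $\infty$ |
| Differentiable | $2$ | $5/2$ |
| $f'$ locally $\gamma$-Hölder, $0<\gamma<1/3$ | $2$ | $\frac12+\frac2{1+\gamma}$ |
| $f'$ locally $\gamma$-Hölder, $1/3\le\gamma\le1$ | $2$ | $2$ |

*Table 1: The best order in the sense of Definition 2.*

*Proof.* The rectifier and the functions $f_\gamma$ reach these values, by Theorems 2 and 3. Theorem 2 bounds the column for EXP and PL.

For COS or LIN, let $2<s<\min(4,\operatorname{ord}(f))$. By (4), Theorem 4 applies. A differentiable $f$ has no corner, so $s\le5/2$. If $f'$ is locally $\gamma$-Hölder, then $f'(y_0)=0$ gives $f(y_0+t)\lesssim t^{1+\gamma}$. Theorem 4 then forces $\frac s2-\frac14\le\frac1{1+\gamma}$. ∎

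**Corollary 2.** *Let $f$ be a differentiable transfer function and $s>5/2$. There is $R\ge1$ such that, for infinitely many $J$, one of the Poisson processes (3) has the following property. Every EXP, COS or LIN model with $J$ basis functions misses its intensity by more than $J^{-s}$ at some time, on a history with at most one event. This holds for any history encoder, even if the LIN basis is fitted to that process.*

*Proof.* By Theorem 4, $J^se_J(R)$ is unbounded for some $R$. Since $e_J$ is non-increasing, $e_{2J}(R)>J^{-s}$ for infinitely many $J$. Choose $\mu$ accordingly, and use the kernels described before (4). ∎

**Extensions and discussions.** The proof of Theorem 4 uses only the rank of the kernel. It therefore also covers damped cosines, and mixtures of exponentials with cosines. The lower bounds hold along a sequence of values of $J$, for classes of intensities that come arbitrarily close to zero. They concern a fixed transfer function, so they do not cover a softplus whose scale shrinks with $J$, as the parameterisation of Mei and Eisner (2017) permits.

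## 4 Consequences for Neural Networks

Corollary 2 shows that neither a larger recurrent network nor a learned linear basis removes the barrier. One remedy is a transfer function with a corner. Another is already available in UNIPoint, whose recurrent network sets the location and slope of each sigmoid.

**Theorem 5.** *For the softplus $f(y)=\log(1+e^y)$, we have $\operatorname{ord}_{\rm SIG}(f)=\infty$.*

*Proof.* Let $u\in\mathcal U(m,B)$ and $U=e^u-1$. Choose a polynomial $p$ of degree at most $n$ with $U+n^{-m}\le p\le U+O(n^{-m})$ on $[0,T]$. Then $f(\log p)=u+O(n^{-m})$.

Markov's inequality gives $\|p^{(j)}\|_\infty\le(2n^2/T)^j\|p\|_\infty$. By Taylor expansion, every complex root $\zeta$ of $p$ has distance at least $cn^{-m-2}$ from $[0,T]$. Up to a constant, $\log p$ is the sum of the functions $\ell_\zeta(\tau)=\log|\tau-\zeta|$.

Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{k\in\mathbb Z}\chi(2^{-k}r)=1$ for $r>0$. On $[0,T]$, each $\ell_\zeta$ is a constant plus $O(\log n)$ functions
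$$\int_{\operatorname{Re}\zeta}^\tau\chi(2^{-k}|t-\zeta|)\,\ell_\zeta'(t)\,dt.$$
In the variable $x=2^{-k}(\tau-\operatorname{Re}\zeta)$, each of these is constant for $x\ge2$ and for $x\le-2$. Its derivatives of each order are bounded independently of $k$ and $\zeta$. It is thus a smooth function of $\sigma(x)\in[0,1]$, with uniform bounds. By Jackson's theorem it is within $O(n^{-m-2})$ of a polynomial of degree $n$ in $\sigma(x)$.

The derivative $\sigma^{(j)}$ is a polynomial in $\sigma$ of degree exactly $j+1$. So our polynomial is a combination of $1,\sigma,\dots,\sigma^{(n-1)}$. Replacing derivatives by finite differences shows that it is a uniform limit of sums of $n+1$ sigmoids.

In total, $O(n^2\log n)$ sigmoids approximate $\log p$ within $O(n^{-m})$. Since $f$ is Lipschitz and $m$ is arbitrary, the order is infinite. ∎

Under softplus, sigmoids whose shapes vary with the segment thus have infinite order, while the best fixed basis has order at most two by Corollary 1.

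## 5 Conclusion

Every transfer function of Soen et al. preserves density, but a differentiable one limits the rate for several natural bases. The best order is $2$ for exponential and power law sums, and $5/2$ for cosine sums and learned linear bases. The extra half order disappears once the derivative is $1/3$-Hölder. Open questions include the corresponding limits for likelihood and for mixtures involving the ReLU basis, and a formula like that of Theorem 2 for cosine sums.
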